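# A Short Proof of Local Superlinear Convergence of the Inexact Levenberg-Marquardt Method under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inexact Levenberg-Marquardt method with unit steps for $F(x)=0$. We work near a solution around which $F$ has a quadratic linearization error and $\|F(x)\|$ provides a local error bound. The regularization parameter is $\mu_k=\|F(x^k)\|^\delta$ with $0<\delta\le 2$. Dan, Yamashita and Fukushima proved that, from a sufficiently close starting point, the iterates converge and their distance $t_k$ to the solution set tends to zero superlinearly, provided that the residuals of the linear systems are $o(\mu_kt_k)$. We derive this theorem from one inequality for the computed step and one inclusion between balls. The proof uses no exact step, matrix inverse, singular value decomposition or series. It covers the original ball of starting points and needs only residuals of size $O(\mu_kt_k)$.

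## 1 Introduction

Let $F:\Re^n\to\Re^m$ be continuously differentiable, and let $X^*$ denote the solution set of

$$F(x)=0. \tag{1.1}$$

We allow $m\ne n$, rank-deficient Jacobians and nonisolated solutions, so Newton's method need not be applicable. The inexact Levenberg-Marquardt method (ILMM) chooses a parameter $\mu_k>0$ and sets $x^{k+1}:=x^k+d^k$, where $d^k$ is any vector for which the residual

$$r^k:=\left(F'(x^k)^TF'(x^k)+\mu_kI\right)d^k+F'(x^k)^TF(x^k) \tag{1.2}$$

is small enough. We measure progress by $t_k:=\operatorname{dist}(x^k,X^*)$.

For the exact method ($r^k=0$) with $\mu_k=\|F(x^k)\|^2$, Yamashita and Fukushima [15] found that a local error bound can replace nonsingularity in the proof of quadratic convergence. Dan's thesis [2], and the corresponding paper with Yamashita and Fukushima [3], extended this to the ILMM. The main result there, [2, Theorem 2.1], assumes a local error bound, a quadratic linearization error, $\mu_k=\|F(x^k)\|^\delta$ with $0<\delta\le2$, and $\|r^k\|/\mu_k=o(t_k)$. It states that, for starting points in a specified ball, $t_k\to0$ superlinearly and $\{x^k\}$ converges to a solution.

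Later work sharpened the rate and enlarged the setting. Fan and Yuan [5] used the singular value decomposition to obtain quadratic convergence of the exact method for $1\le\delta\le2$. Fischer, Shukla and Wang [8], Fan and Pan [4], and Behling and Fischer [1] refined the admissible residuals and the resulting rates. See [7] for a survey. Symoens, Rahimi and Ahookhosh [14] recently treated Hölder error bounds, with a different residual test.

Both the original proof [2] and the recent one [14] split $d^k$ into the exact step and a perturbation. They control the pieces through norm bounds involving the inverse of the matrix in (1.2), and they estimate $\|d^k\|$ and $\|F(x^k)+F'(x^k)d^k\|$ separately. They then sum the earlier steps to keep the iterates in a neighborhood, and sum the later steps to obtain a limit.

The purpose of this paper is to prove [2, Theorem 2.1], with its constants, without any of these operations. Two observations suffice.

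- The vector $2r^k$ is the gradient of the regularized least squares model at $d^k$. Completing a square therefore bounds the model at the computed step, and this one bound contains both estimates.
- For a suitable constant $c$, the balls with center $x^k$ and radius $2ct_k$ are nested. This one fact confines the iterates, produces their limit and bounds their distance to it.

The ingredients have predecessors. Evaluating the model at the step to a nearest solution is the idea of [15]. The completed square is the classical gradient inequality for strongly convex functions; see Polyak [13]. Hu, Li and Yang [9] measure inexactness by model values in linearized proximal methods. Marumo, Okuno and Takeda [10, 11] analyze methods with an acceptance test and, for least squares, a parameter proportional to $\|F(x^k)\|$; they use strong convexity of the model at an inexact step in [11, (3.11)]. Nested balls are familiar from Kantorovich-type proofs, as the geometric form of majorizing sequences [12, Chapter 12]. The principle that a step bound and a contraction of $t_k$ yield convergence of the iterates underlies Fischer's framework [6]. Our contribution is the short argument assembled from these ideas. It invokes none of the cited results.

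Section 2 lists the assumptions and proves the theorem from a single lemma. It ends with a supplement on the order of convergence. Section 3 compares the argument with the original one.

## 2 Local Convergence

Norms are Euclidean, and $B(x,b)$ is the closed ball with center $x$ and radius $b$. Our first two assumptions are those of [2].

**Assumption 2.1**

(i) The set $X^*$ contains a point $x^*$.

(ii) For some $b_1\in(0,1)$ and $c_1>0$,

$$\|F(x)-F(y)-F'(y)(x-y)\|\le c_1\|x-y\|^2\qquad\forall x,y\in B(x^*,b_1).$$

(iii) For some $c_2>0$,

$$c_2\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\forall x\in B(x^*,b_1).$$

**Assumption 2.2** *There is a constant $\delta\in(0,2]$ such that $\mu_k=\|F(x^k)\|^\delta$ for all $k$.*

If $F(x^k)=0$, the method has finished, and we set $d^k=0$.

**Assumption 2.3** *There are constants $b_2>0$ and $\kappa\ge0$ such that $\|r^k\|\le\kappa\mu_kt_k$ whenever $t_k\le b_2$.*

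The hypothesis in [2] is the stronger condition $\|r^k\|/\mu_k=o(t_k)$, where $o(t)/t\to0$ as $t\to0$. By the definition of a limit, it gives Assumption 2.3 with $\kappa=1$, and this is how $b_2$ is defined in [2].

Being continuously differentiable, $F$ has a Lipschitz constant $L>0$ on $B(x^*,b_1)$. Since $X^*$ is closed, we can choose a point $\bar x^k\in X^*$ nearest to $x^k$. We put

$$c_3:=\sqrt{\frac{c_1^2}{c_2^\delta}\left(\frac{b_1}{2}\right)^{2-\delta}+1},\qquad c:=\sqrt{c_3^2+\kappa^2},\qquad K:=\frac{cL^{\delta/2}+c_1c^2}{c_2},$$

where $c_3$ is the constant of the same name in [2].

**Lemma 2.1** *Let Assumptions 2.1–2.3 hold. If $x^k\in B(x^*,b_1/2)$ and $t_k\le\min\{b_2,\,b_1/(2c)\}$, then*

$$\|d^k\|\le c\,t_k\qquad\text{and}\qquad t_{k+1}\le K\,t_k^{1+\delta/2}.$$

**Proof:** Write $f=F(x^k)$ and $J=F'(x^k)$, and drop the index $k$ from $d^k,r^k,\mu_k,t_k$. The case $t=0$ is trivial, so let $t>0$. The vector $h:=\bar x^k-x^k$ has length $t\le b_1/2$, so $\bar x^k\in B(x^*,b_1)$. Assumptions 2.1 and 2.2 then give

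$$\|f+Jh\|\le c_1t^2,\qquad (c_2t)^\delta\le\mu\le(Lt)^\delta. \tag{2.1}$$

By (1.2), the quadratic function $\theta(v):=\|f+Jv\|^2+\mu\|v\|^2$ has gradient $2r$ at $d$. Expanding about $d$ and completing the square, we find

$$\theta(h)\ \ge\ \theta(d)+2r^T(h-d)+\mu\|h-d\|^2\ \ge\ \theta(d)-\frac{\|r\|^2}{\mu}.$$

Hence, by (2.1) and Assumption 2.3,

$$\|f+Jd\|^2+\mu\|d\|^2\ \le\ c_1^2t^4+\mu t^2+\kappa^2\mu t^2\ \le\ c^2\mu t^2, \tag{2.2}$$

where the last step uses $t^2/\mu\le c_2^{-\delta}(b_1/2)^{2-\delta}$. In particular $\|d\|\le ct\le b_1/2$, so $x^{k+1}\in B(x^*,b_1)$. Now Assumption 2.1 (iii), Assumption 2.1 (ii) and (2.2), in this order, yield

$$c_2t_{k+1}\ \le\ \|F(x^{k+1})\|\ \le\ \|f+Jd\|+c_1\|d\|^2\ \le\ c\sqrt{\mu}\,t+c_1c^2t^2. \tag{2.3}$$

Since $\mu\le(Lt)^\delta$ and $t<1$, the right-hand side is at most $c_2Kt^{1+\delta/2}$. □

As in [2], let $b_3>0$ be any constant such that

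$$x^k\in B(x^*,b_1/2),\quad t_k\le b_3\quad\Longrightarrow\quad t_{k+1}\le t_k/2, \tag{2.4}$$

and put $\bar b:=\min\{b_1/2,\,b_2,\,b_3\}$. By Lemma 2.1, one valid choice is $b_3=\min\{b_2,\,b_1/(2c),\,(2K)^{-2/\delta}\}$.

We are ready for the main theorem.

**Theorem 2.1** *Let Assumptions 2.1–2.3 hold, and start the ILMM at a point with $\|x^0-x^*\|\le\bar b/(1+2c)$. Then $t_k\to0$ superlinearly, and $\{x^k\}$ remains in $B(x^*,\bar b)$ and converges to a solution $\hat x\in B(x^*,\bar b)$. More precisely, for all $k$,*

$$t_{k+1}\le K\,t_k^{1+\delta/2}\qquad\text{and}\qquad t_k\le\|x^k-\hat x\|\le2c\,t_k. \tag{2.5}$$

**Proof:** Let $B_k:=B(x^k,2ct_k)$. From $t_0\le\|x^0-x^*\|$ we get $B_0\subseteq B(x^*,\bar b)$.

Suppose that $B_k\subseteq B(x^*,\bar b)$. Then $t_k\le\|x^k-x^*\|\le\bar b$ and $2ct_k\le\bar b$, so Lemma 2.1 and (2.4) apply. They give

$$\|x^{k+1}-x^k\|+2ct_{k+1}\le ct_k+ct_k,\qquad\text{and hence}\qquad B_{k+1}\subseteq B_k.$$

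By induction, the balls are nested, and Lemma 2.1 and (2.4) apply at every iteration. Thus $t_k\to0$ and $t_{k+1}\le Kt_k^{1+\delta/2}$.

The nested compact sets $B_k$ have a common point $\hat x\in B(x^*,\bar b)$. It satisfies $\|x^k-\hat x\|\le2ct_k\to0$. Finally, $\operatorname{dist}(\hat x,X^*)=\lim_k t_k=0$, so $\hat x\in X^*$ and $t_k\le\|x^k-\hat x\|$. □

**Remark 2.1** Theorem 2.1 contains [2, Theorem 2.1] in full. That theorem has the same $\bar b$ and admits the starting points in $B(x^*,e)$, where $e=\bar b/(3+2c_3)$. Under its hypotheses we may take $\kappa=1$. Then $c=\sqrt{c_3^2+1}<c_3+1$, and so

$$e<\frac{\bar b}{1+2c}.$$

For $\delta=2$, (2.5) also gives the quadratic convergence asserted in [2, Theorem 2.2].

The proof of the original theorem is now complete. As a supplement, we show that the better order $\min\{1+\delta,2\}$, known from later work [1, 4, 5, 8], follows from a second comparison, this time with $\bar x^{k+1}$.

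**Theorem 2.2** *Under the hypotheses of Theorem 2.1, and with $q:=\min\{1+\delta,2\}$,*

$$t_{k+1}=O(t_k^{\,q})\qquad\text{and}\qquad\|x^{k+1}-\hat x\|=O(\|x^k-\hat x\|^q).$$

**Proof:** We use $f,J,d,r,\mu,t$ as in Lemma 2.1, again with $t>0$. Put $p:=f+Jd$ and $g:=\bar x^{k+1}-x^k$. Then $\|d-g\|=t_{k+1}\le t$, and so $\|g\|\le(c+1)t$. Moreover, $\bar x^{k+1}\in B(x^*,b_1)$ because $x^{k+1}\in B(x^*,b_1/2)$. Since (1.2) reads $J^Tp=r-\mu d$, Assumptions 2.1 (ii) and 2.3 give

$$\|p\|^2=p^T(f+Jg)+(r-\mu d)^T(d-g)\le c_1(c+1)^2t^2\|p\|+(\kappa+c)\mu t\,t_{k+1}. \tag{2.6}$$

By (2.3), we have $c_2t_{k+1}\le\|p\|+c_1c^2t^2$. Therefore either $c_2t_{k+1}\le2c_1c^2t^2$ or $c_2t_{k+1}<2\|p\|$. In the second case, dividing (2.6) by $\|p\|$ yields

$$\frac{c_2}{2}\,t_{k+1}<\|p\|\le c_1(c+1)^2t^2+\frac{2(\kappa+c)}{c_2}\,\mu t.$$

Because $\mu\le(Lt)^\delta$, both cases give $t_{k+1}=O(t^q)$. The claim for the iterates follows from (2.5). □

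## 3 Concluding Remarks

We have obtained the local convergence theorem of [2] from inequality (2.2) and the inclusion $B_{k+1}\subseteq B_k$.

Inequality (2.2) takes the place of [2, Lemma 2.1], whose proof consists of two estimates for the exact step and two perturbation estimates. It is also more accurate. In [2], the contribution of the residual to $\|F(x^k)+F'(x^k)d^k\|$ is bounded by $\|F'(x^k)\|\,\|r^k\|/\mu_k$, which is why that proof needs $\|r^k\|/\mu_k=o(t_k)$. Here the contribution is at most $\|r^k\|/\sqrt{\mu_k}$, so $\|r^k\|/\mu_k=O(t_k)$ is enough.

The inclusion takes the place of both [2, Lemma 2.4] and the Cauchy sequence argument that follows it. It involves only two consecutive iterates. It also shows that $\|x^k-\hat x\|$ and $t_k$ are comparable, so the superlinear convergence of the iterates themselves, which [2] does not establish, needs no further argument.

The weaker residual condition and the rates for the iterates are known from the later literature [1, 6, 7], and we claim only a shorter route to them.
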